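\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{A short proof of the limit theorem for the characteristic function test\\ in stochastic frontier models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the almost sure limit theorem of Meintanis and Papadimitriou for their test of exponential inefficiency in stochastic frontier models. The proof applies Slutsky's lemma to one observation drawn from the sample. It needs no expansion and no moment condition, and it allows the scale parameter to be estimated. A single identity then shows exactly when the limit vanishes, and also yields the characterization of the exponential law that the original argument quotes. That characterization requires a sign condition. An example shows that without it the limit can vanish under an alternative.
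\end{abstract}

\section{Introduction}\label{intro}

In the stochastic frontier model (SFM) of \citet{ALS77} and \citet{MB77}, the log--output $Y$ of a firm is related to its log--inputs $X\in\mathbb R^d$ by
\begin{equation}\label{SFM}
Y=\beta_0^\top X+v-u .
\end{equation}
Here $\beta_0\in\mathbb R^d$ is unknown, $v$ is noise, and $u\geq0$ measures inefficiency.

Several tests of the distributional assumptions in \eqref{SFM} are available. \citet{WAS11} study chi--squared and Kolmogorov--Smirnov tests, and \citet{CW12} use the characteristic function (CF) at finitely many points. \citet{MP22}, henceforth MP, test exponentiality of $u$ by a weighted integral involving the empirical CF of the residuals. Their main result, Proposition 2.1, gives the almost sure limit of this statistic divided by the sample size. It is proved with the scale held fixed, by a Taylor expansion in the regression parameter whose remainder is controlled through the first moments of $X$. To decide when the limit is positive, MP quote a characterization of the exponential law; see \citet{HM02} and \citet{MI03}. Later \citet{PMAT22} treated normal/gamma and stable/gamma models with different statistics, built on differential equations for transforms of the error.

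The present proof starts from the fact that the empirical CF of the residuals is the ordinary CF of one residual picked at random. It is therefore enough to show that this one variable converges in law, and Slutsky's lemma does so. The ingredients are classical. Almost sure weak convergence of empirical laws is due in general to \citet{Va58}, and its use for the empirical CF of an i.i.d.\ sample goes back to \citet{FM77}. To study the limit we cancel the symmetric noise and ask whether a difference of independent variables is symmetric, a device that \citet{HWH07} use for location mixtures.

Section \ref{sec_2} proves the theorem of MP under weaker conditions, determines when the limit is zero, and shows that the consistency claim which ends their proof needs a qualification. Section \ref{sec_3} concludes. One calculation, needed only for the counterexample, is placed in Appendix \ref{appA}.

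\section{The goodness--of--fit test}\label{sec_2}

\subsection{Limit of the test statistic}

Write $\varphi_Z(t)=\mathbb E\exp(itZ)=C_Z(t)+iS_Z(t)$ for the CF of a random variable $Z$. Write $\Rightarrow$ for convergence in law, that is, convergence of distribution functions at the continuity points of the limit. Besides the strong law of large numbers and dominated convergence, we use three textbook facts; see \citet[Chapter 2]{vdV98}.
\begin{itemize}
\item[(a)] If $Z_n\Rightarrow Z$, then $\varphi_{Z_n}(t)\to\varphi_Z(t)$ for every $t$.
\item[(b)] (Slutsky's lemma.) If random vectors satisfy $V_n\Rightarrow V$, constant vectors satisfy $\gamma_n\to\gamma$, and the dimensions agree, then $\gamma_n^\top V_n\Rightarrow\gamma^\top V$.
\item[(c)] The CF determines the law. In particular $Z$ is symmetric about zero if and only if $S_Z\equiv0$.
\end{itemize}

Let $(X_j,Y_j)$, $j\geq1$, be independent copies of $(X,Y)$, and let ${\rm Exp}(\theta)$ denote the exponential law with mean $\theta$. The null hypothesis, which leaves the law of $v$ unspecified, is
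\[
{\cal H}_0:\quad u\sim{\rm Exp}(\theta)\ \text{ for some }\theta>0 .
\]
Given estimators $\widehat\beta$ and $\widehat\theta>0$ computed from the first $n$ observations, put
\[
r_j=\frac{Y_j-\widehat\beta^\top X_j}{\widehat\theta},\qquad
C_n(t)+iS_n(t)=\frac1n\sum_{j=1}^n\exp(itr_j),\qquad
D_n(t)=S_n(t)+tC_n(t).
\]
For an integrable weight function $w>0$, the statistic of MP is
\begin{equation}\label{ts}
T_{n,w}=n\int_{-\infty}^\infty D_n^2(t)\,w(t)\,{\rm d}t .
\end{equation}
Their conditions are as follows.
\begin{itemize}
\item[(C1)] $X$, $v$ and $u$ are independent, $\varphi_v$ is real and has no zeros, and $X$ has a finite mean.
\item[(C2)] There is no $a\neq0$ for which $u+a^\top X$ has an exponential law.
\item[(C3)] $\widehat\beta\to b$ almost surely (a.s.) for some $b\in\mathbb R^d$, and $b=\beta_0$ under ${\cal H}_0$.
\item[(C4)] $\int t^2w(t)\,{\rm d}t<\infty$.
\end{itemize}
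MP fix the scale at one, so their Proposition 2.1 is contained in the case $\widehat\theta=c=1$ of the next result. Neither (C1) nor (C2) is needed.

\begin{proposition}\label{prop1}
Suppose that $(\widehat\beta,\widehat\theta)\to(b,c)$ a.s.\ for some $b\in\mathbb R^d$ and $c>0$, and that {\rm(C4)} holds. Put $e=(Y-b^\top X)/c$ and $D(t)=S_e(t)+tC_e(t)$. Then, as $n\to\infty$,
\begin{equation}\label{conv}
\frac{T_{n,w}}{n}\longrightarrow\Delta_w:=\int_{-\infty}^\infty D^2(t)\,w(t)\,{\rm d}t\qquad\text{a.s.}
\end{equation}
\end{proposition}

\begin{proof}
Let $F$ be the distribution function of $(X,Y)$, and $F_n$ its empirical version. By the strong law, a.s.\ $F_n\to F$ on the countable set $\mathbb Q^{d+1}$, and hence, by monotonicity, at every continuity point of $F$. Fix a sample path on which this holds and $(\widehat\beta,\widehat\theta)\to(b,c)$. The data and the estimators are now constants.

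Draw $(X_n^*,Y_n^*)$ uniformly from the first $n$ observations. Its distribution function is $F_n$, so $(X_n^*,Y_n^*)\Rightarrow(X,Y)$, and (b) gives
\[
\frac{Y_n^*-\widehat\beta^\top X_n^*}{\widehat\theta}\ \Rightarrow\ e .
\]
The variable on the left has CF $C_n+iS_n$, so $D_n(t)\to D(t)$ for every $t$ by (a). Since $D_n^2(t)\leq1+t^2$ by the Cauchy--Schwarz inequality, and $(1+t^2)w(t)$ is integrable, dominated convergence gives \eqref{conv}.
\end{proof}

\begin{rem}
The residuals are never compared term by term with the variables $Y_j-b^\top X_j$. This is why there is no remainder to bound and $X$ needs no moments. Also, the exceptional null set is chosen before $t$ appears. If instead the strong law is applied for each $t$, as in MP, the null set depends on $t$, and a further argument is needed before one can integrate.
\end{rem}

\subsection{Consistency of the test}

By \eqref{conv}, $T_{n,w}\to\infty$ a.s.\ whenever $\Delta_w>0$. We now determine when $\Delta_w=0$. Put
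\[
a=b-\beta_0,\qquad Z=\frac{u+a^\top X}{c},\qquad\text{so that}\qquad e=\frac vc-Z,
\]
and let $\xi\sim{\rm Exp}(1)$ be independent of $Z$.

\begin{proposition}\label{prop2}
Suppose that $v$ is independent of $(X,u)$, and that $\varphi_v$ is real and has no zeros. Then:
\begin{itemize}
\item[\rm(i)] $\Delta_w=0$ if and only if $\xi-Z$ is symmetric about zero;
\item[\rm(ii)] when $Z\geq0$ a.s., $\Delta_w=0$ if and only if $Z\sim{\rm Exp}(1)$.
\end{itemize}
\end{proposition}

\begin{proof}
Since $\varphi_\xi(t)=1/(1-it)=(1+it)/(1+t^2)$, we have
\begin{equation}\label{key}
D(t)={\rm Im}\{(1+it)\varphi_e(t)\}=(1+t^2)\,\varphi_v(t/c)\,S_{\xi-Z}(t).
\end{equation}
As $D$ is continuous and $w>0$, $\Delta_w=0$ means $D\equiv0$. Thus (i) follows from (c).

If $Z\sim{\rm Exp}(1)$, then $\xi-Z$ is clearly symmetric. Conversely, let $Z\geq0$ and let $\xi-Z$ be symmetric. Conditioning on $Z$ gives
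\[
\mathbb P(\xi-Z<-x)=\mathbb P(\xi-Z>x)=\exp(-x)\,\mathbb E\exp(-Z),\qquad x\geq0 .
\]
Having no atom at zero, $\xi-Z$ must therefore have the Laplace density $\frac12\exp(-|x|)$. In terms of CFs this says $\varphi_Z(-t)/(1-it)=1/(1+t^2)$, that is, $\varphi_Z(t)=1/(1-it)$.
\end{proof}

Under ${\cal H}_0$ with $(b,c)=(\beta_0,\theta)$ we thus have $\Delta_w=0$. In the other direction, assume (C1)--(C4), $\widehat\theta\to c>0$ a.s., and
\begin{equation}\label{sign}
u+a^\top X\geq0\quad\text{a.s.}
\end{equation}
If $\Delta_w=0$, then $u+a^\top X\sim{\rm Exp}(c)$ by (ii), so $a=0$ by (C2), and ${\cal H}_0$ holds. Hence \emph{$T_{n,w}\to\infty$ a.s.\ under every alternative satisfying \eqref{sign}}. When $b=\beta_0$, condition \eqref{sign} is automatic and (C2) is not needed. When \eqref{sign} fails, part (i) still gives the exact criterion for a positive limit.

\begin{rem}
Part (ii) amounts to the known fact that $S_Z(t)\equiv tC_Z(t)$ characterizes ${\rm Exp}(1)$ among laws on $[0,\infty)$; see \citet{MI03}, who also give counterexamples to more general versions. After deriving \eqref{conv}, MP apply this fact to $u+a^\top X$ without assuming \eqref{sign}, and conclude that $\Delta_w>0$ and $T_{n,w}\to\infty$ under every alternative. That conclusion is not part of the statement of their proposition. We have proved it in all cases to which the characterization applies, and we show next that (C1)--(C4) alone do not imply it.
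\end{rem}

\subsection{The role of the sign condition}\label{subsec_ex}

Let $N\sim{\cal N}(0,1)$, $\eta\sim{\rm Exp}(1)$ and $W$ be independent, where $W$ takes the values $-1,0,1$ with probabilities $\frac16,\frac23,\frac16$. Take $X\equiv1$ and $Y=N-W-\eta$. Then \eqref{SFM} holds in two ways:
\[
\begin{array}{llll}
\text{(M0)}\quad&\beta_0=0,\quad&v=N-W,\quad&u=\eta;\\[2pt]
\text{(M1)}&\beta_0=1,&v=N,&u=\eta+W+1.
\end{array}
\]
Model (M0) satisfies ${\cal H}_0$. Model (M1) does not, because its inefficiency has mean $2$ and variance $4/3$, whereas ${\rm Exp}(2)$ has variance $4$.

Both models satisfy (C1), since $\varphi_N>0$ and $\varphi_W(t)=(2+\cos t)/3>0$. Both satisfy (C2), since $u+a$ has support $[a,\infty)$. For (C3), fix the scale at one, as MP do, and use the moment estimator $\widehat\beta=1+n^{-1}\sum_{j}Y_j$. It is consistent whenever $u\sim{\rm Exp}(1)$ and $v$ has mean zero, and here it converges to $b=0$. For (C4), take $w(t)=\exp(-\lambda|t|)$ with $\lambda>0$.

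The data are the same in the two models, and $\Delta_w=0$ under (M0). Hence $\Delta_w=0$ under the alternative (M1) as well. There $Z=\eta+W$, which can be negative. Appendix \ref{appA} shows that in fact
\begin{equation}\label{bounded}
\sup_{n}\,\mathbb E\,T_{n,w}<\infty ,
\end{equation}
so by Fatou's lemma $\liminf_nT_{n,w}<\infty$ a.s.

\begin{rem}
Any estimators $(\widehat\beta,\widehat\theta)$ that are strongly consistent under (M0) give $\Delta_w=0$ under (M1). Indeed every test has the same rejection probability in the two models. So no test can be consistent against all alternatives allowed by (C1) and (C2) while keeping its level for all noise laws allowed by (C1). We make no claim about the limit of the normal/exponential maximum likelihood estimator in this example.
\end{rem}

\section{Conclusions}\label{sec_3}

The limit theorem of MP follows from convergence in law of one randomly chosen residual. It requires only convergent estimators and integrability of $(1+t^2)w(t)$. Identity \eqref{key} reduces positivity of the limit to a question of symmetry, which the exponential tail of $\xi$ settles under the sign condition \eqref{sign}.

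The proof of Proposition \ref{prop1} hardly depends on the form of $D_n$. For instance, it applies to the test of MP for gamma inefficiency, where $D_n(t)=(1-t^2)S_n(t)+2tC_n(t)$, once the bound $1+t^2$ is replaced by $(1+t^2)^2$ and (C4) by $\int t^4w(t)\,{\rm d}t<\infty$.

\appendix
\section{Proof of equation \texorpdfstring{\eqref{bounded}}{(6)}}\label{appA}

In the setting of Section \ref{subsec_ex} put $g_t(x)=\sin(tx)+t\cos(tx)$, so that $D_n(t)=n^{-1}\sum_jg_t(Y_j-\widehat\beta)$. Since $|g_t'|\leq|t|\sqrt{1+t^2}$,
\[
|D_n(t)|\leq\Big|\frac1n\sum_{j=1}^ng_t(Y_j)\Big|+|t|\sqrt{1+t^2}\;|\widehat\beta| .
\]
The variables $g_t(Y_j)$ are independent, have mean $D(t)=0$, and are bounded by $\sqrt{1+t^2}$. Also $n\,\mathbb E\widehat\beta^2={\rm Var}(Y)=7/3$. Therefore
\[
n\,\mathbb ED_n^2(t)\leq2(1+t^2)\left(1+\tfrac73t^2\right),
\]
and integration against $\exp(-\lambda|t|)$ gives \eqref{bounded}.

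\end{document}
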